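\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf A short proof of a stability theorem for a leader-following model on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the stability theorem of Ostaszewska, Schmeidel and Zdanowicz for a leader-following model on a time scale. The assumptions are theirs: Lipschitz dynamics, symmetric coupling, sign and step-size conditions on the gain, bounded graininess, and convergence to zero of an explicit bound. One constant is taken as in their examples, which corrects a slip in their first lemma. The proof follows a single nonincreasing scalar function and uses neither variation of constants nor the Gr\"onwall inequality.
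\end{abstract}

\noindent\textbf{Keywords} Time scales, leader-following consensus, Lyapunov function.

\noindent\textbf{AMS Subject classification} 34N05, 34D20, 93C10.

\section{Introduction}
The purpose of this note is to reprove, by an elementary argument, the main theorem of Ostaszewska, Schmeidel and Zdanowicz \cite[Theorem~1]{OSZ}. That theorem concerns agents with Lipschitz dynamics and symmetric coupling, on a time scale of bounded graininess. Under sign and step-size conditions on the feedback gain, it says that the agents approach their leader whenever a certain explicit function tends to zero.

An early model of consensus was given in 1974 by DeGroot \cite{DG}. In 2003, Jadbabaie, Lin and Morse \cite{JLM} analysed coordination by nearest neighbor rules. On time scales, Girejko et al.\ \cite{GMMM} treated Krause's opinion model, and Babenko et al.\ \cite{BDDN} studied consensus tracking with matrix-valued Lyapunov functions. The model considered here was studied on discrete time scales in \cite{SOZ} and on mixed time scales in \cite{OSZ}. The proof in \cite{OSZ} divides the time scale into alternating discrete and continuous parts. It then estimates a matrix exponential in two lemmas, computes a scalar exponential in a third, and combines these through variation of constants and the Gr\"onwall inequality. In 2020, Russo and Wirth \cite{RW} developed matrix measures on time scales and applied them to contraction and synchronization. Their basic estimate \cite[Corollary~4.3]{RW} bounds the transition operator of an rd-continuous linear system by a time scale exponential, by means of a comparison theorem.

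Our proof uses no transition operator, time scale exponential or comparison theorem. If $\eps$ is the tracking error and $\cL$ the Lipschitz constant, then $e^{-2\cL t}\|\eps(t)\|^2$ is nonincreasing and loses at least a fixed proportion of its value at every right-scattered point. So either the error has already vanished, or only finitely many such points have been passed. In the second case it remains to multiply finitely many one-step estimates.

The one-step estimates are not new. They are the usual logarithmic norm bounds for the Euclidean norm (see \cite{Coppel}, and \cite{RW} for time scales), and Lyapunov functions are a standard tool on time scales \cite{PR}. Our contribution is the counting argument, which makes these bounds sufficient with no assumption on the structure of the time scale and no continuity of the gain. For the calculus on time scales we refer to \cite{BP1,BP2}.

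\section{Mathematical model of the agents and the leader}
Let $\T$ be a time scale with $\min\T=T_0\geq0$ and $\sup\T=\infty$, forward jump $\sigma$ and graininess $\mu(t)=\sigma(t)-t$. Write $\T^s$ for its right-scattered points and $\T^d$ for its right-dense points. Intervals are real intervals, and $\|\cdot\|$ is the Euclidean norm.

Let $x_0\colon\T\to\R$ be the state of the leader, let $x\colon\T\to\R^N$ collect the states of the agents, and put $\mathbf 1=(1,\dots,1)^T$. The error $\eps=x-x_0\mathbf 1$ obeys
\begin{equation}\label{model}
\eps^\Delta(t)=F(t,x(t))-F(t,x_0(t)\mathbf 1)-\gamma(t)B\eps(t),\qquad t\in\T.
\end{equation}
Here $B$ is a real symmetric matrix with eigenvalues $\lambda_1,\dots,\lambda_N$. The gain $\gamma\colon\T\to\R$ is Lebesgue measurable, which is needed only to define its integrals. A solution is a $\Delta$-differentiable, hence continuous, function satisfying \eqref{model} on $\T$. We assume that, for some $\cL>0$,
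\begin{equation}\label{Lip}
\|F(t,y)-F(t,z)\|\leq\cL\|y-z\|\quad\mbox{for }t\in\T,\ y,z\in\R^N.
\end{equation}

\begin{definition}\label{D1}
Equation \eqref{model} is called exponentially stable with bound $E$ if $\lim_{t\to\infty}E(t)=0$ and every solution satisfies
\[
\|\eps(t)\|\leq\|\eps(T_0)\|\,E(t)\quad\mbox{for }t\in\T.
\]
\end{definition}

This implies the limit relation required in \cite[Definition~2]{OSZ}, with $c=1$ and with $E$ as the function $e_d(\cdot,T_0)$. In \cite{OSZ} that function is constructed at the end of the proof from the expressions in the hypotheses, and our $E$ is given by those expressions. Decay at a fixed rate is discussed in Corollary~\ref{C1} and Example~\ref{Ex2}.

\section{Main results}
The conditions imposed in \cite{OSZ} are the following, for $i=1,\dots,N$ and constants $\delta\in(0,1)$ and $\mu^*>0$:
\begin{align}
&\gamma(t)\lambda_i>0&&\mbox{for }t\in\T,\label{sign}\\
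&\delta\leq\mu(t)\gamma(t)\lambda_i<1&&\mbox{for }t\in\T^s,\label{step}\\
&\mu(t)\leq\mu^*&&\mbox{for }t\in\T.\label{grain}
\end{align}
Put $\lambda=\min_i|\lambda_i|>0$, and fix any $\cM$ with
\begin{equation}\label{M}
\max\{1-\delta,e^{-\lambda}\}\leq\cM<1
\end{equation}
(see Example~\ref{Ex1} for this choice). For $t\in\T$, let $n(t)$ be the number of points of $[T_0,t)\cap\T^s$. With Lebesgue integrals, set
\[
m(t)=\int_{[T_0,t]\cap\T}ds,\qquad G(t)=\int_{[T_0,t]\cap\T}|\gamma(s)|\,ds,
\]
\[
E(t)=e^{\cL\cM^{-1}m(t)}\,\cM^{G(t)}\,(\cM+\mu^*\cL)^{n(t)}.
\]
Infinite exponents are read as limits, with $0\cdot\infty=0$. The proof will show that they occur only where $\eps(t)=0$.

\begin{remark}\label{R1}
In \cite{OSZ}, points $T_0\leq T_1\leq\cdots$ divide $\T$ into parts consisting of right-scattered points and real intervals $[T_{2j-1},T_{2j}]$. The set $\T^s$ is countable, so for $t\in[T_{2i},T_{2i+1})\cap\T$ we have
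\[
m(t)=\sum_{j=1}^i(T_{2j}-T_{2j-1}),\qquad G(t)=\sum_{j=1}^i\int_{T_{2j-1}}^{T_{2j}}|\gamma(s)|\,ds.
\]
For $t\in[T_{2i+1},T_{2i+2})$, the terms $t-T_{2i+1}$ and $\int_{T_{2i+1}}^t|\gamma(s)|\,ds$ are added, and $n(t)=n(T_{2i+1})$. Hence the two limit conditions (9) and (10) of \cite[Theorem~1]{OSZ} together say that $E(t)\to0$. (The index in $t-T_{2j+1}$ there should be $2i+1$.)
\end{remark}

The first lemma is standard (see \cite[Chapter~1]{BP2}). We include its proof for completeness.

\begin{lemma}\label{L1}
If $f\colon\T\to\R$ is $\Delta$-differentiable and $f^\Delta\leq0$, then $f$ is nonincreasing.
\end{lemma}
\begin{proof}
Suppose that $a<b$ and $f(a)<f(b)$. For small $\eta>0$, the function $\varphi(s)=f(s)-\eta s$ still satisfies $\varphi(a)<\varphi(b)$. It therefore attains its minimum over $[a,b]\cap\T$ at some $c<b$. Then $\varphi^\Delta(c)\geq0$, which contradicts $\varphi^\Delta\leq-\eta$.
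\end{proof}

The second lemma contains the two one-step estimates.

\begin{lemma}\label{L2}
Assume \eqref{Lip}--\eqref{step}. Let $\eps$ be a solution of \eqref{model}, and put $V(s)=e^{-2\cL s}\|\eps(s)\|^2$. Then
\begin{align}
\|\eps(\sigma(s))\|&\leq(1-\delta+\mu(s)\cL)\|\eps(s)\|&&\mbox{for }s\in\T^s,\label{jump}\\
V(\sigma(s))&\leq e^{-2\delta}V(s)&&\mbox{for }s\in\T^s,\label{drop}\\
V^\Delta(s)&\leq-2\lambda|\gamma(s)|V(s)&&\mbox{for }s\in\T^d.\label{flow}
\end{align}
In particular, $V$ is nonincreasing.
\end{lemma}
\begin{proof}
By \eqref{Lip}, we can write $\eps^\Delta=g-\gamma B\eps$ with $\|g\|\leq\cL\|\eps\|$. We omit the argument $s$.

\textit{(i)} Let $s\in\T^s$. Then $\eps(\sigma(s))=(I-\mu\gamma B)\eps+\mu g$. By \eqref{step}, the eigenvalues of the symmetric matrix $I-\mu\gamma B$ lie in $(0,1-\delta]$, which gives \eqref{jump}. Since $0<1-\delta+\mu\cL\leq e^{\mu\cL-\delta}$, inequality \eqref{drop} follows.

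\textit{(ii)} Let $s\in\T^d$. Here the $\Delta$-derivative is a limit of ordinary difference quotients, so the usual product rule applies. By \eqref{sign}, all eigenvalues of $\gamma B$ are at least $\lambda|\gamma|$. Hence
\[
V^\Delta=2e^{-2\cL s}\big(\langle\eps,g\rangle-\cL\|\eps\|^2-\langle\eps,\gamma B\eps\rangle\big)\leq-2\lambda|\gamma|V.
\]

In case \textit{(i)}, $V^\Delta(s)=(V(\sigma(s))-V(s))/\mu(s)\leq0$. Thus $V^\Delta\leq0$ in both cases, and Lemma~\ref{L1} applies.
\end{proof}

We can now prove the theorem of \cite{OSZ}.

\begin{theorem}\label{T1}
If conditions \eqref{Lip}--\eqref{M} hold and $\lim_{t\to\infty}E(t)=0$, then equation \eqref{model} is exponentially stable with bound $E$.
\end{theorem}
\begin{proof}
Fix a solution $\eps$ and a point $t\in\T$. If $\eps(t)=0$, there is nothing to estimate, so let $V(t)>0$. As $V$ is nonincreasing, \eqref{drop} shows that any $k$ right-scattered points in $[T_0,t)$ force
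\[
0<V(t)\leq e^{-2k\delta}V(T_0).
\]
Hence $n(t)$ is finite. The set $[T_0,t]\cap\T$ is obtained from $[T_0,t]$ by deleting the $n(t)$ gaps $(s,\sigma(s))$. It is therefore a finite union of disjoint closed intervals, some of which may be single points.

Let $[a,b]$ be one of these intervals. On it, $h=-\frac12\ln V$ is finite and nondecreasing, and $h'\geq\lambda|\gamma|$ on $(a,b)$ by \eqref{flow}. Every nondecreasing function satisfies $h(b)-h(a)\geq\int_a^bh'(s)\,ds$ (see \cite[Chapter~5]{Royden}). Thus $\gamma$ is integrable on $[a,b]$, and
\[
\|\eps(b)\|\leq\|\eps(a)\|\exp\Big(\cL(b-a)-\lambda\int_a^b|\gamma(s)|\,ds\Big).
\]
Applying this on each interval and \eqref{jump} across each gap, we obtain
\begin{equation}\label{sharp}
\|\eps(t)\|\leq\|\eps(T_0)\|\,e^{\cL m(t)-\lambda G(t)}\prod_{s\in[T_0,t)\cap\T^s}(1-\delta+\mu(s)\cL).
\end{equation}
By \eqref{grain} and \eqref{M},
\[
\cL\leq\cL\cM^{-1},\qquad e^{-\lambda}\leq\cM,\qquad 1-\delta+\mu(s)\cL\leq\cM+\mu^*\cL.
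\]
So the right-hand side of \eqref{sharp} is at most $\|\eps(T_0)\|E(t)$.
\end{proof}

Estimate \eqref{sharp} is stronger than the theorem requires, since it has $\cL$ in place of $\cL\cM^{-1}$. This gives a fixed rate of decay under the extra condition used in the corollaries of \cite{OSZ}.

\begin{corollary}\label{C1}
If the assumptions of Theorem~\ref{T1} hold and $q:=\cM+\mu^*\cL<1$, then there are $c,d>0$ such that every solution of \eqref{model} satisfies
\[
\|\eps(t)\|\leq c\|\eps(T_0)\|e^{-d(t-T_0)}\quad\mbox{for }t\in\T.
\]
\end{corollary}
\begin{proof}
Since $E(t)\leq e^{\cL\cM^{-1}(t-T_0)}$ and $E(t)\to0$, the function $E$ is bounded by some $C>0$. Choose $\theta\in(\cM,1)$ and put
\[
d=\min\{\cL(\theta\cM^{-1}-1),\ (1-\theta)\ln(1/q)/\mu^*\}>0.
\]
If $\eps(t)\neq0$, then \eqref{sharp} gives, with $m$, $G$, $n$ and $E$ evaluated at $t$,
\[
\frac{\|\eps(t)\|}{\|\eps(T_0)\|}\leq e^{\cL m}\cM^Gq^n
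\leq E^\theta e^{-\cL(\theta\cM^{-1}-1)m}q^{(1-\theta)n}
\leq C^\theta e^{-d(m+\mu^*n)}.
\]
Finally, $t-T_0\leq m+\mu^*n$, because each gap has length at most $\mu^*$.
\end{proof}

The first example explains condition \eqref{M}. This is the choice of $\cM$ made in the examples of \cite{OSZ}, and in the proof of \cite[Lemma~1]{OSZ} for negative eigenvalues. For positive eigenvalues, that proof has $e^{-\max_i\lambda_i}$ in place of $e^{-\lambda}$. The theorem is false with that value.

\begin{example}\label{Ex1}
Let
\[
\T=[0,\infty),\qquad B=\operatorname{diag}(1/8,1),\qquad\gamma\equiv1,\qquad F(t,x)=x/4.
\]
Conditions \eqref{Lip}--\eqref{grain} hold with $\cL=1/4$ and $\delta=1-e^{-1}$. The value $\cM=\max\{1-\delta,e^{-\max_i\lambda_i}\}=e^{-1}$ would give $E(t)=e^{(e/4-1)t}\to0$. However, $\eps(t)=(e^{t/8},0)^T$ is a solution of \eqref{model}.
\end{example}

The second example shows that the assumptions of Theorem~\ref{T1} alone give no fixed rate. So the bound $E$ in its conclusion cannot be replaced by $ce^{-d(t-T_0)}$.

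\begin{example}\label{Ex2}
Let $\T=\bigcup_{k\geq1}[a_k,b_k]$, where $a_1=0$, $b_k=a_k+2^{-k}$ and $a_{k+1}=b_k+1$. Take $N=1$, $B=1$, $\cL=\delta=1-e^{-1}$, $F(t,x)=\cL x$, and
\[
\gamma(t)=2^k/k\ \mbox{ for }t\in[a_k,b_k),\qquad\gamma(b_k)=\delta.
\]
Conditions \eqref{Lip}--\eqref{M} hold with $\mu^*=1$ and $\cM=e^{-1}$, so $\cM+\mu^*\cL=1$. Since $m\leq1$ and $G(b_k)=\sum_{j=1}^k1/j$, we have $E(t)\to0$. A solution takes the same value at both ends of each gap, and therefore
\[
|\eps(b_k)|=|\eps(0)|\,e^{\cL m(b_k)-G(b_k)}\geq\frac{|\eps(0)|}{ek},\qquad b_k\geq k-1.
\]
Thus all solutions tend to zero, but no nonzero solution does so at a fixed exponential rate.
\end{example}

\end{document}
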